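# Differentiating through $k$-means without separation or balance

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft $k$-means layer is often differentiated by unrolling only its last update. Wilder, Ewing, Dilkina and Tambe showed that the resulting error is exponentially small in the inverse temperature $\beta$, provided that every point has a margin and every cluster is large. We remove both hypotheses at large $\beta$, for cosine similarity and for squared distance. On every data set, once $\beta$ passes an explicit threshold, each fixed point either repels at a rate linear in $\beta$ or has an exponentially accurate approximate gradient. Every local optimum is of the second kind. Under the original hypotheses, we determine the worst-case error up to an absolute constant, which saves a factor $K^2$ for $K$ balanced clusters. Finally, at a global optimum for squared distance, we give a tight bound that depends only on $\beta$, the number of points, and the cost saved by the $K$-th cluster.

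## 1 Introduction

Training a network that contains a clustering layer requires the derivative of the cluster centers with respect to the embeddings. The exact derivative involves a large linear system. The ClusterNet architecture of Wilder et al. [1] replaces the matrix of this system by the identity.

Their Proposition 1 justifies the replacement when the computed clustering is separated and balanced. These are assumptions about the output of the layer. A single point near a boundary makes the bound vacuous, and the result does not say when the forward pass will satisfy them.

We show that the stability of the fixed point can take their place. A point shared between two distant centers creates a direction in which the update expands by a factor proportional to $\beta$. A stable fixed point at large $\beta$ has no such points. It can still have coinciding centers, and hence zero margin, so we bound the error directly.

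We make three contributions. First, we prove a dichotomy for all fixed points on arbitrary data (Proposition 1). Second, we give the optimal form of the original guarantee (Proposition 2). Third, we find the sharp rate at optimal clusterings for squared distance (Proposition 3).

## 2 Related work

The approximation of [1] is now called Jacobian-free backpropagation [2] or one-step differentiation [3]. Bolte, Pauwels and Vaiter [3] bound its error in terms of an assumed contraction factor. Jaffe, Singh and Bullo [4] apply it to $k$-means layers for quantization. Our results bound the contraction factor itself.

The closest recent work is by Felix Arredondo, Ucan Puc and Astengo Nouguez [5]. They show that at low temperature, every nondegenerate fixed point of Lloyd's algorithm has an exponentially close soft local minimizer. That argument starts from a hard clustering with a margin. Ours starts from an arbitrary soft fixed point. For data drawn from a Gaussian mixture, the EM map is known to contract quickly when the components overlap little [6, 7]. We assume no generative model.

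Several of our tools are classical. The relation between the EM Jacobian and the Hessian goes back to [8], the stability analysis of soft clustering to [9], and the free-energy identity to [10]. The role of ties in the local optimality of hard $k$-means is studied in [11]. That optimality under reassignment forces a margin is the idea behind Hartigan's method [12]; see [13] for margins of optimal quantizers and [14] for an EM version of the method. Separating centers by comparing the costs of $K-1$ and $K$ clusters comes from [15]. The proof of Proposition 3 builds on these last two ideas.

## 3 Setting

The input consists of embeddings $x_1,\dots,x_n\in\mathbb R^p$, a number of clusters $K\ge2$, a dissimilarity $d$, and $\beta>0$. We write $|\cdot|$ for the Euclidean norm.

**Forward pass:** The layer iterates $\mu\mapsto F(\mu)$, where
$$
r_{jk}=\frac{e^{-\beta d(x_j,\mu_k)}}{\sum_i e^{-\beta d(x_j,\mu_i)}},\qquad R_k=\sum_j r_{jk},\qquad F_k(\mu)=\frac1{R_k}\sum_j r_{jk}x_j .
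$$
Proposition 2 allows any $d$ that is differentiable at the centers. The other results concern two models.

- **(C)** Cosine similarity, as used in [1]: $|x_j|=1$, $\mu_k\neq0$ and $d(x,\mu)=1-\langle x,\mu\rangle/|\mu|$.
- **(E)** Squared distance: $|x_j|\le1$ and $d(x,\mu)=\frac12|x-\mu|^2$.

In both models the forward pass descends the free energy
$$\Phi(\mu)=-\frac1\beta\sum_j\log\sum_k e^{-\beta d(x_j,\mu_k)}.$$

**Backward pass:** At a fixed point, let $J=\partial F/\partial\mu$ and $B=\partial F/\partial x$. When $I-J$ is invertible, the exact derivative is $\partial\mu/\partial x=(I-J)^{-1}B$, and the approximation is $B$. Their difference is $J\,\partial\mu/\partial x$, so any operator norm of $J$ bounds the relative error.

We write $\|J\|_1$ for the operator 1-norm and $\rho(J)$ for the spectral radius. A fixed point is *stable* if $\rho(J)\le1$. In (C) and (E), every fixed point that locally minimizes $\Phi$ is stable. We also set
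$$D=\max_{j,j'}\|x_j-x_{j'}\|_1,\qquad G=\max_{j,k}\|\nabla_\mu d(x_j,\mu_k)\|_\infty .$$

Let $c(j)$ index a center closest to $x_j$. A fixed point has *margin* $\delta$ if $d(x_j,\mu_k)-d(x_j,\mu_{c(j)})\ge\delta$ for all $j$ and all $k\ne c(j)$. The guarantee in [1] assumes margin $\delta$, masses $R_k\ge\alpha n$, and $\beta\delta>\log(2\beta K^2/\alpha)$. It states that
$$
\|J\|_1\le \frac{K^2\beta e^{-\beta\delta}}{\alpha/2-K^2\beta e^{-\beta\delta}}. \tag{1}
$$
Its normalization gives $D\le2$, and its proof uses $G\le1$.

## 4 Guarantees for the backward pass

All proofs are in the appendix.

### 4.1 Arbitrary embeddings

Our constants depend only on the input. In (E), let $\mathcal C$ be the set of means of nonempty subsets of the data, and let $\zeta=1$. In (C), let $\mathcal C$ consist of the vectors $\pm Z/|Z|$, where $Z$ ranges over the nonzero subset sums, and let $\zeta\le1$ be the least such $|Z|$.

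Let $\lambda$ be the minimum of $1$ and all *positive* differences $d(x_j,m)-d(x_j,m')$ with $m,m'\in\mathcal C$. Ties are ignored, so $\lambda,\zeta>0$ for every data set. Define
$$N=\frac{10nK}{\lambda\zeta}.$$

**Proposition 1.** *In model (C) or (E), take any data set and any $\beta\ge N^5$. Then every fixed point satisfies*
$$
\text{(a)}\quad \rho(J)>\beta/N^5\qquad\text{or}\qquad\text{(b)}\quad \|J\|_1\le DN^6\beta e^{-\beta\lambda}.
$$
*In particular, (b) holds at every stable fixed point.*

In (E), suppose the data lie in $h\mathbb Z^p$ with $h\le1$. Clearing denominators gives $\lambda\ge h^2/(2n^4)$, so the threshold is polynomial in $n$, $K$ and $1/h$. We have not optimized the powers of $N$.

Case (a) does occur. In (E), placing all centers at the mean gives a fixed point where $\rho(J)$ is $\beta$ times the top eigenvalue of the data covariance [9].

Case (b) includes fixed points to which no margin bound applies. In (E), take the data $\{-1,1\}$ and $K=4$. Put two centers at each of $\pm s$, where $s=\tanh(\beta s)>0$. The margin is zero, but $\rho(J)\le4\beta(1-s^2)\to0$.

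Together with published results on saddle avoidance, Proposition 1 gives a guarantee with no assumption on the output. See [16] for a related avoidance result for first-order EM.

**Corollary 1.** *In (E), let $\beta\ge N^5$ and $0<\kappa<1$. For almost every initialization, the damped forward pass $\mu\mapsto(1-\kappa)\mu+\kappa F(\mu)$ converges to a fixed point satisfying (b).*

### 4.2 Separated clusters

When a margin is known, the following bound holds at every temperature.

**Proposition 2.** *Consider a fixed point with margin $\delta$, and let $\alpha=\min_kR_k/n$ and $\omega=\max_kR_k/n$. Then*
$$
\|J\|_1\le 2DG\,\frac{1+(K-2)\omega}{\alpha}\,\beta e^{-\beta\delta},\qquad \rho(J)\le\frac{4DG}{\alpha}\,\beta e^{-\beta\delta}.
$$
*Conversely, take even integers $n_1\ge n_2=\dots=n_K\ge2$ with sum $n$. Suppose $0<\delta\le1/8$, $\beta\ge24$ and $\beta e^{-\beta\delta}\le n_2/n$. For negative cosine similarity, and also for the negative inner product, there are data with $\|x_j\|_1\le1$ and a fixed point with margin $\delta$ and $R_k\in[n_k/2,2n_k]$ at which both bounds are attained up to an absolute constant.*

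For $D\le2$ and $G\le1$, the first bound is always smaller than (1). The gain is at least of order $K$, and it is of order $K^2$ when $\omega=O(1/K)$.

### 4.3 Optimal clusterings

At a global optimum, $\lambda$ can be replaced by a much coarser quantity. Let $\mathrm{OPT}_K=\min_\mu\sum_j\min_kd(x_j,\mu_k)$, and put
$$\gamma=\mathrm{OPT}_{K-1}-\mathrm{OPT}_K,\qquad t=4\beta\gamma/n^2 .$$

**Proposition 3.** *Let $\mu$ be a fixed point that minimizes $\Phi$.*

1. *In (E), if $t\ge10$, then $\rho(J)\le\operatorname{tr}J\le e^{10}\,te^{-t}$.*
2. *For every $t\ge10$, there is an instance of (E) with $p=1$ and $K=2$ on which every such $\mu$ has $\rho(J)\ge\frac15te^{-t}$.*
3. *In (C), if $t\ge60$, then $\mu$ has margin $\gamma/(2n^2)$, and $\rho(J)\le24Dn^2\gamma^{-1}\beta e^{-t/8}$.*

In (E), $\rho(J)$ is the operator norm of $J$ for the norm $(\sum_kR_k|v_k|^2)^{1/2}$. Part 1 therefore bounds the relative gradient error by a function of $t$ alone. No further factor depends on the number of clusters, the dimension, the diameter or the balance.

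## 5 Conclusion

At large $\beta$, one unrolled update gives an accurate derivative at every stable clustering, whatever the embeddings. Our margin-free thresholds grow with $n$ and exceed the values of $\beta$ used in the experiments of [1]. Some growth is unavoidable: the instance in Proposition 3(2) has data in $\{-1,0,1\}$ and constant $\rho(J)$ when $\beta$ is of order $n$. We do not know the best threshold in Proposition 1, or the best exponent in Proposition 3(3).

## References

[1] B. Wilder, E. Ewing, B. Dilkina, M. Tambe. End to end learning and optimization on graphs. NeurIPS, 2019.

[2] S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin. JFB: Jacobian-free backpropagation for implicit networks. AAAI, 2022.

[3] J. Bolte, E. Pauwels, S. Vaiter. One-step differentiation of iterative algorithms. arXiv:2305.13768.

[4] S. Jaffe, A. K. Singh, F. Bullo. IDKM: Memory efficient neural network quantization via implicit, differentiable $k$-means. arXiv:2312.07759.

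[5] F. Felix Arredondo, M. Ucan Puc, C. Astengo Nouguez. K-means as the zero-temperature limit of normalized RBF assignments. arXiv:2603.04625.

[6] J. Ma, L. Xu, M. I. Jordan. Asymptotic convergence rate of the EM algorithm for Gaussian mixtures. Neural Computation, 2000.

[7] X. Bing, D. Kong, B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237.

[8] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. JRSS B, 1977.

[9] K. Rose, E. Gurewitz, G. Fox. Statistical mechanics and phase transitions in clustering. Physical Review Letters, 1990.

[10] R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[11] S. Selim, M. Ismail. K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. IEEE TPAMI, 1984.

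[12] M. Telgarsky, A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. AISTATS, 2010.

[13] T. Le Gouic, Q. Paris. A notion of stability for $k$-means clustering. arXiv:1801.09419.

[14] Hartigan-EM: One-sample profiled updates for expectation-maximization. arXiv:2612.28302.

[15] R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. FOCS, 2006.

[16] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978.

[17] A.-A. Musat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[18] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization, 2005.

## A Proofs

### A.1 Exact expression for the Jacobian

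Let $a_{jk}=-\nabla_\mu d(x_j,\mu_k)$. Differentiating the softmax, as in [1], gives the blocks of $J$ at a fixed point:
$$
J_{ik}=\frac\beta{R_i}\sum_jr_{ji}(\mathbf 1_{i=k}-r_{jk})(x_j-\mu_i)a_{jk}^\top. \tag{2}
$$
The centers lie in the convex hull of the data, so $\|x_j-\mu_i\|_1\le D$. Also $\sum_ir_{ji}|\mathbf 1_{i=k}-r_{jk}|=2r_{jk}(1-r_{jk})$. Hence
$$
\|J\|_1\le\frac{2\beta D}{\min_iR_i}\max_k\sum_jr_{jk}(1-r_{jk})\|a_{jk}\|_\infty. \tag{3}
$$

We treat the two models together with the following notation.

| Model | $u_k$ | $w_k$ | $g(x,u)$ | Admissible points |
|---|---|---|---|---|
| (E) | $\mu_k$ | $R_k$ | $x-u$ | unit ball |
| (C) | $\mu_k/\lvert\mu_k\rvert$ | $R_k\lvert\mu_k\rvert$ | $x-\langle x,u\rangle u$ | unit sphere |

Write $g_{jk}=g(x_j,u_k)$ and $d_{jk}=d(x_j,\mu_k)=\frac12|x_j-u_k|^2$. Then $0<w_k\le R_k$ and $a_{jk}=(R_k/w_k)g_{jk}$. For every admissible $m$, the fixed-point equation gives
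$$
\sum_jr_{jk}\,g(x_j,m)=w_k\,g(u_k,m),\qquad\text{and in particular}\quad\sum_jr_{jk}g_{jk}=0. \tag{4}
$$

On admissible points $|g|\le2$, and both $d(x,\cdot)$ and $g(x,\cdot)$ are 2-Lipschitz. Let $v=g(u,m)$, and in (C) assume $\langle u,m\rangle\ge0$. Then
$$
|v|\le|u-m|\le\sqrt2\,|v|,\qquad\big|d(x,u)-d(x,m)+\langle g(x,m),v\rangle\big|\le|v|^2. \tag{5}
$$
Indeed, the expression inside the last absolute value equals $\frac12|u-m|^2$ in (E) and $\frac12|u-m|^2\langle x,m\rangle$ in (C).

Define $H_{ik}=\beta\sum_jr_{ji}(\mathbf 1_{i=k}-r_{jk})g_{ji}g_{jk}^\top$. The nonzero eigenvalues of $J$ are those of the symmetric matrix with blocks $H_{ik}/\sqrt{w_iw_k}$. To see this, let $P=I$ in (E) and $P=\operatorname{diag}(I-u_ku_k^\top)$ in (C). Then $J=JP$ has the same nonzero eigenvalues as $PJ$, and conjugating $PJ$ by $\operatorname{diag}(R_k/\sqrt{w_k})$ gives the stated matrix. Consequently, for all $v_1,\dots,v_K$,
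$$
0\le v^\top Hv=\beta\sum_j\sum_{i<k}r_{ji}r_{jk}\big(\langle g_{ji},v_i\rangle-\langle g_{jk},v_k\rangle\big)^2\le\rho(J)\sum_kw_k|v_k|^2. \tag{6}
$$
Taking $v_k=g_{jk}$ and all other blocks zero gives
$$
\beta\, r_{jk}(1-r_{jk})|g_{jk}|^2\le\rho(J)\,w_k. \tag{7}
$$
The Hessian of $\Phi$ in $u$ is $\operatorname{diag}(w_kI)-H$, taken on the tangent spaces of the spheres in (C). Local minimizers are therefore stable.

Finally, for any centers $u'$ and any row-stochastic $n\times K$ matrix $q$, substituting the definition of $r$ gives
$$
\sum_{j,k}q_{jk}\big(d(x_j,u'_k)+\beta^{-1}\log q_{jk}\big)=\Phi(u')+\beta^{-1}\mathrm{KL}\big(q\,\|\,r(u')\big), \tag{8}
$$
where the divergence is summed over rows.

### A.2 Guarantee for arbitrary embeddings

**Proof of Proposition 1.** Put $\sigma=N^{-5}$ and assume $\rho(J)\le\sigma\beta$. We must prove (b). We will use $\lambda\ge20/N$, $n\le N/20$ and $nK\le N/10$.

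Let $A_k=\{j:r_{jk}>1/2\}$ and $\epsilon_{jk}=r_{jk}-\mathbf 1_{j\in A_k}$. Then $|\epsilon_{jk}|=\min(r_{jk},1-r_{jk})$, so (7) gives
$$
|\epsilon_{jk}|\,|g_{jk}|^2\le2\sigma w_k. \tag{9}
$$
Since $|\epsilon_{jk}|\le1/2$ and $w_k\le n$, it follows that $|\epsilon_{jk}g_{jk}|\le\sqrt{\sigma n}$. By (4),
$$
\Big|\sum_{j\in A_k}g_{jk}\Big|\le n^{3/2}\sqrt\sigma. \tag{10}
$$

**Step 1: Each center is close to an anchor $m_k\in\mathcal C$.** Let $Z_k=\sum_{j\in A_k}x_j$. Call $k$ *regular* if $A_k\ne\emptyset$ in (E), or if $Z_k\ne0$ in (C).

For regular $k$, let $m_k=Z_k/|A_k|$ in (E). In (C), let $m_k=\pm Z_k/|Z_k|$, with the sign chosen so that $\langle m_k,u_k\rangle\ge0$. By (10) and (5), $|u_k-m_k|\le\sqrt2\,n^{3/2}\sqrt\sigma/\zeta$.

For any other $k$, we have $w_k=\sum_j\epsilon_{jk}$ in (E) and $w_k=\sum_j\epsilon_{jk}\langle x_j,u_k\rangle$ in (C). Choose $j$ whose term is at least $w_k/n$, and set $m_k=\operatorname{sign}(\epsilon_{jk})x_j$. The sign is positive in (E), and $\langle m_k,u_k\rangle>0$ in (C). By (9), $|g_{jk}|^2\le2\sigma n$, so $|u_k-m_k|\le2\sqrt{\sigma n}$.

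Write $h_{jk}=g(x_j,m_k)$ and $\eta=\max_k|u_k-m_k|$. In all cases,
$$
\sum_{j\in A_k}h_{jk}=0,\qquad\eta\le\frac{2n^{3/2}\sqrt\sigma}{\zeta}\le\frac1N\le\frac\lambda{20}. \tag{11}
$$
In particular,
$$
e^{-\beta(\lambda-5\eta)}\le e^{-15\beta/N}\le N^{-2}. \tag{12}
$$

**Step 2: Two kinds of points.** Let $T_j$ be the set of indices $k$ that minimize $d(x_j,m_k)$. By the definition of $\lambda$ and the Lipschitz bound,
$$
r_{jk}\le\xi:=e^{-\beta(\lambda-4\eta)}\le N^{-2}\qquad\text{for }k\notin T_j. \tag{13}
$$
Thus $j\in A_k$ implies $k\in T_j$.

The length $|h_{jk}|$ is the same for all $k\in T_j$. Call $j$ *pinned* if this length is zero, and *free* otherwise.

Every nonzero $h_{jk}$ has length at least $\lambda$. In (E), $|h_{jk}|^2=2d(x_j,m_k)\ge2\lambda$, because $x_j\in\mathcal C$. In (C), $|h_{jk}|^2=(1-\langle x_j,m_k\rangle)(1+\langle x_j,m_k\rangle)$, and both factors are at least $\lambda$, because $\pm x_j\in\mathcal C$.

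For free $j$ and $k\in T_j$, we therefore have $|g_{jk}|\ge\lambda-2\eta\ge\lambda/2$. Now (9) gives
$$
|\epsilon_{jk}|\le8\sigma w_k/\lambda^2\le N^{-3}w_k\le N^{-2}. \tag{14}
$$
Since $KN^{-2}<1$, (13) and (14) show that every free $j$ lies in some $A_k$. Necessarily $k=c(j)$, so $c(j)\in T_j$.

**Step 3: An inequality for the displacements.** Define
$$v_k=g(u_k,m_k),\qquad W=\sum_kw_k|v_k|^2,\qquad \Xi_j=\sum_{k\notin T_j}r_{jk}.$$
By (4) and (11), $w_kv_k=\sum_j\epsilon_{jk}h_{jk}$. Hence
$$W=\sum_j\sum_k\epsilon_{jk}\langle h_{jk},v_k\rangle .$$
A pinned $j$ contributes at most $2\eta\Xi_j$ to this sum.

For free $j$, put $\phi_{jk}=d_{jk}-d(x_j,m_k)$, so that $|\phi_{jk}|\le2\eta$. By (5), the contribution of $j$ is at most
$$
\sum_kr_{jk}(\phi_{j,c(j)}-\phi_{jk})+\sum_k|\epsilon_{jk}||v_k|^2 .
$$
If $k\in T_j$, then $\phi_{j,c(j)}-\phi_{jk}=d_{j,c(j)}-d_{jk}\le0$. This sign is what lets us handle ties. The first sum is therefore at most $4\eta\Xi_j$. By (14), the second is at most $N^{-3}W+\eta^2\Xi_j$.

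Summing over $j$ gives $W\le5\eta\sum_j\Xi_j+nN^{-3}W$. Using (5) once more,
$$
\tfrac12\eta^2\min_kw_k\le W\le6\eta\sum_j\Xi_j\le6\eta nK\xi. \tag{15}
$$

Suppose all anchors coincide. Then every $\Xi_j$ is zero, so $\eta=0$ and $r_{jk}=1/K$. All the $A_k$ are empty, so every point is pinned and every $g_{jk}$ vanishes. Hence $J=0$ and (b) holds. From now on, assume that the anchors do not all coincide.

**Step 4: The displacements are exponentially small.** Lemma 1 below gives $w_k\ge e^{-\beta\eta}/N$. With (15), this yields
$$\eta\le2N^2e^{-\beta(\lambda-5\eta)}.$$
By (12) and $e^{-y}\le2/y^2$, we get $\beta\eta\le4N^4/(225\beta)\le1/20$. Substituting back,
$$
\eta\le3N^2e^{-\beta\lambda},\qquad\xi\le2e^{-\beta\lambda},\qquad R_k\ge w_k\ge\frac1{2N}.
$$
Moreover, $T_j=\{c(j)\}$ for every free $j$. Any other $k\in T_j$ would have $r_{jk}\ge r_{j,c(j)}e^{-4\beta\eta}>1/4$, contradicting (14).

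We can now bound $r_{jk}(1-r_{jk})|g_{jk}|$ in every case:

- If $k\notin T_j$, it is at most $2\xi$.
- If $j$ is free and $k=c(j)$, it is at most $2K\xi$.
- If $j$ is pinned and $k\in T_j$, it is at most $|g_{jk}-h_{jk}|\le2\eta$.

Each of these is at most $6N^2e^{-\beta\lambda}$. Since $R_k/w_k\le2nN$, inequality (3) gives
$$
\|J\|_1\le2\beta D\cdot2N\cdot2nN\cdot6nN^2e^{-\beta\lambda}=48n^2N^4D\beta e^{-\beta\lambda}\le DN^6\beta e^{-\beta\lambda}.\qquad\square
$$

**Lemma 1.** *In the situation of Steps 1 and 2, suppose the anchors do not all coincide. Then $w_k\ge e^{-\beta\eta}/N$ for every $k$.*

*Proof.* Since $d\ge0$,
$$
x_j=m_k\quad\Longrightarrow\quad r_{jk}\ge e^{-\beta\eta^2/2}/K\ge e^{-\beta\eta}/K. \tag{16}
$$
In (E), a regular $k$ has $w_k>1/2$, and any other $k$ has a data point as its anchor. This proves the claim in (E).

In (C), we cannot have both $k\in T_j$ and $m_k=-x_j$, since every anchor would then equal $-x_j$. This has two consequences. A pinned $j$ has $x_j=m_k$ for all $k\in T_j$. Also, the anchor of a non-regular $k$ is a data point, because $\epsilon_{jk}<0$ implies $k\in T_j$.

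By (11), the sum of the free points of $A_k$ equals $y\,m_k$ for some real $y$. Choose $i$ with $m_i\ne m_k$. Every $j\in A_k$ has $\langle x_j,m_k-m_i\rangle\ge0$. Thus $y(1-\langle m_k,m_i\rangle)\ge0$, and so $y\ge0$.

If no data point equals $m_k$, then $k$ is regular and all points of $A_k$ are free, so $y=|Z_k|\ge\zeta$. Otherwise (16) applies. In both cases, (13) and (14) give
$$
\begin{aligned}
w_k\ge\sum_jr_{jk}\langle x_j,m_k\rangle&\ge y+\sum_{j:\,x_j=m_k}r_{jk}-nN^{-3}w_k-n\xi\\
&\ge\frac\zeta Ke^{-\beta\eta}-w_k-n\xi .
\end{aligned}
$$
By (12), $n\xi\le\frac\zeta{2K}e^{-\beta\eta}$. Hence $w_k\ge\frac\zeta{4K}e^{-\beta\eta}\ge e^{-\beta\eta}/N$. $\square$

**Proof of Corollary 1.** We use two published results.

- [18, Theorem 3.2]: Let $\Phi$ be analytic. Suppose the consecutive terms $\mu,\mu^+$ of a bounded sequence satisfy $\Phi(\mu)-\Phi(\mu^+)\ge c\,|\nabla\Phi(\mu)|\,|\mu^+-\mu|$ for a fixed $c>0$, and that $\Phi(\mu^+)=\Phi(\mu)$ implies $\mu^+=\mu$. Then the sequence converges.
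- [17, Theorem 2]: Suppose a $C^1$ self-map of a manifold has an invertible derivative almost everywhere. Then only a null set of initial points converges to fixed points with spectral radius greater than one.

Let $F_\kappa$ be the damped map. Its orbits are bounded, so along an orbit the $R_k$ are bounded away from zero. We have $\nabla_k\Phi=R_k(\mu_k-F_k)$, and (8) with $q=r(\mu)$ gives
$$\Phi(\mu)-\Phi(F_\kappa(\mu))\ge\frac\kappa2\sum_kR_k|F_k-\mu_k|^2.$$
By the first result the orbit converges, and its limit is a fixed point of $F$.

At any fixed point, the eigenvalues of $(1-\kappa)I+\kappa J$ are at least $1-\kappa$. The Jacobian determinant of $F_\kappa$ is thus a nonzero analytic function, and it vanishes only on a null set. By the second result, the limit is stable for almost every initialization. Proposition 1 now applies. $\square$

### A.3 Guarantee for separated clusters

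**Proof of Proposition 2.** For $i\ne k$, at least one of $r_{ji},r_{jk}$ is at most $e^{-\beta\delta}$. So $r_{ji}r_{jk}\le e^{-\beta\delta}(r_{ji}+r_{jk})$. Summing over $j$ and over $i\neq k$,
$$
\sum_jr_{jk}(1-r_{jk})\le e^{-\beta\delta}\big(n+(K-2)R_k\big).
$$
With (3), this gives the first bound. Summing (2) along a block row instead gives
$$
\sum_k\|J_{ik}\|_1\le\frac{2\beta DG}{R_i}\sum_jr_{ji}(1-r_{ji})\le2DG\Big(\frac1\alpha+K-2\Big)\beta e^{-\beta\delta}.
$$
This bounds the operator norm induced by $\max_k\|v_k\|_1$, and hence $\rho(J)$. The second bound follows because $K\le1/\alpha$.

**Construction:** Let $b=\beta\delta+3\le\beta/4$. In $\mathbb R^{K+1}$, let group $l\in\{1,\dots,K\}$ consist of $n_l$ points $\pm\frac12e_0+se_l$, half with each sign. Choose $s\in(0,\frac12]$ so that $\beta s^2=b$ for the inner product, or $\beta s/\sqrt{1/4+s^2}=b$ for cosine similarity. Then $\|x_j\|_1\le1$ and $D\le2$.

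Consider centers $\mu_k=s\sum_l\pi_{kl}e_l$, where $\pi$ is row-stochastic and $\pi_{kk}\ge1-1/b$. The logit of group $l$ for center $k$ is $b\pi_{kl}$ or $b\pi_{kl}/|\pi_k|$, respectively. It lies in $[b-1,b]$ if $k=l$, and in $[0,2]$ otherwise. So these centers have margin $\delta$. Indexing assignments by group, and using $Ke^{-\beta\delta}\le1/\beta$, we get
$$
r_{ll}\ge\tfrac12,\qquad\tfrac12e^{-b}\le r_{lk}\le e^{-\beta\delta}\ \ (k\ne l),\qquad R_k\in[n_k/2,2n_k].
$$
The update replaces $\pi$ by $\pi'_{kl}=n_lr_{lk}/R_k$, and
$$1-\pi'_{kk}\le2ne^{-\beta\delta}/n_2\le2/\beta\le1/b.$$
Brouwer's theorem therefore gives a fixed point of this form.

**Lower bounds:** The $e_0$-coordinate of $a_{jk}$ is $\pm G_k$, with the same sign as that of $x_j$, and $G_k\ge G/3$. For the inner product, $G_k=G=1/2$. For cosine similarity, $G_k=1/(2|x_j||\mu_k|)\ge1/(2s)$, while $G\le\max_k1/|\mu_k|\le3/(2s)$.

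By the sign symmetry, the span of the $K$ directions $e_0$ is invariant under $J$. On this span, $J$ has entries
$$
L_{ik}=\frac{\beta G_k}{2R_i}\sum_ln_lr_{li}(\mathbf 1_{i=k}-r_{lk}).
$$
Keep only $l=1$ in $L_{i1}$, and only $l\ne2$ in $L_{22}$. This gives
$$
\|J\|_1\ge\sum_{i\ge2}|L_{i1}|\ge\frac{(K-1)n_1}{48n_2}G\beta e^{-b},\qquad L_{22}\ge\frac{n}{96n_2}G\beta e^{-b}.
$$
The matrix $L$ is diagonally similar to a symmetric matrix, so $\rho(J)\ge L_{22}$. These estimates match the upper bounds, because $e^{-b}=e^{-3}e^{-\beta\delta}$, $1/\alpha\le2n/n_2$, and $(1+(K-2)\omega)/\alpha\le8Kn_1/n_2$. $\square$

### A.4 Guarantee for optimal clusterings

**Proof of Proposition 3.** Since $\gamma>0$, we have $K\le n$. Define
$$\gamma'=\gamma-\frac{n\log K}\beta,\qquad s=\frac{4\beta\gamma'}{n^2}=t-\frac{4\log K}n\ge t-\frac32,\qquad\Delta_{ik}=|u_i-u_k|.$$
Let $\mathcal E=\sum_{j,k}r_{jk}d_{jk}$. Since $\min\Phi\le\mathrm{OPT}_K$, identity (8) with $q=r$ gives
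$$
\mathcal E\le\mathrm{OPT}_K+\frac{n\log K}\beta=\mathrm{OPT}_{K-1}-\gamma'. \tag{17}
$$
It follows that every index $k$ equals $c(j)$ for some $j$. It also follows that, with $r$ held fixed, making two centers coincide must raise $\mathcal E$ by at least $\gamma'$.

Next, let $q$ be a positive row-stochastic matrix with column sums $Q_k$. Optimizing center $k$ for the weights $q$ lowers $\sum_jq_{jk}d_{jk}$ by at least $|\sum_jq_{jk}g_{jk}|^2/(2Q_k)$. In (E) this is an equality. In (C), with $S=\sum_jq_{jk}x_j$, the decrease is $|S|-\langle S,u_k\rangle$, and the claim follows from $|S|+\langle S,u_k\rangle\le2Q_k$. By (8), (4) and the minimality of $\Phi(u)$,
$$
\mathrm{KL}(q\,\|\,r)\ge\frac\beta2\sum_k\frac{|\sum_j(q_{jk}-r_{jk})g_{jk}|^2}{Q_k}.
$$

Write $\tau_{jk}=r_{j,c(j)}-r_{jk}$ and $\ell_{jk}=\beta(d_{jk}-d_{j,c(j)})$. Fix $i\ne k$ and a set $A$ of points with $c(j)=i$. Form $q$ by swapping $r_{ji}$ and $r_{jk}$ for all $j\in A$. With $\tau_A=\sum_{j\in A}\tau_{jk}$, we obtain
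$$
\sum_{j\in A}\tau_{jk}\ell_{jk}\ge\frac\beta2\left(\frac{|\sum_{j\in A}\tau_{jk}g_{ji}|^2}{R_i-\tau_A}+\frac{|\sum_{j\in A}\tau_{jk}g_{jk}|^2}{R_k+\tau_A}\right). \tag{18}
$$
We will also use $\rho(J)\le1$ and the elementary bounds
$$
1-r_{j,c(j)}\le2\sum_{i<k}r_{ji}r_{jk},\qquad\tau_{jk}\ge1-2(1-r_{j,c(j)})\quad(k\ne c(j)). \tag{19}
$$

**Part 1.** Merging centers $i$ and $k$ at their weighted mean raises $\mathcal E$ by $R_iR_k\Delta_{ik}^2/(2(R_i+R_k))$. Hence
$$
t_{ik}:=\frac{\beta\Delta_{ik}^2}{2(R_i+R_k)}\ge\frac s{y_{ik}},\qquad\text{where }y_{ik}=\frac{4R_iR_k}{n^2}.
$$
Note that $y_{ik}\le1$ and $\sum_{i<k}y_{ik}\le2$.

In (6), take $v_i=v_k=\mu_k-\mu_i$ and all other blocks zero, and keep only the terms of the pair $\{i,k\}$. Since $g_{ji}-g_{jk}=\mu_k-\mu_i$, this gives $\sum_jr_{ji}r_{jk}\le1/(2t_{ik})$. By (19),
$$\sum_j(1-r_{j,c(j)})\le\frac2s<\frac14 .$$
Therefore $R_k\ge3/4$ for all $k$, $\tau_{jk}\ge1/2$ for $k\neq c(j)$, and $\tau_A\ge|A|-4/s$.

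We use (18) twice. First, taking $A=\{j\}$ and using $R_k+1\le3R_k$,
$$
\beta\left(\frac{|g_{j,c(j)}|^2}{R_{c(j)}}+\frac{|g_{jk}|^2}{R_k}\right)\le12\,\ell_{jk}.
$$
Since $r_{jk}\le e^{-\ell_{jk}}$ and $1-r_{j,c(j)}=\sum_{k\ne c(j)}r_{jk}$, it follows that
$$
\operatorname{tr}J=\beta\sum_{j,k}\frac{r_{jk}(1-r_{jk})|g_{jk}|^2}{R_k}\le12\sum_j\sum_{k\ne c(j)}\ell_{jk}e^{-\ell_{jk}}. \tag{20}
$$

Second, by Cauchy–Schwarz, the right side of (18) is at least $t_{ik}\tau_A^2$. Put $s_0=t-11/2\ge9/2$. For nonempty $A$ we get
$$\max_{j\in A}\ell_{jk}\ge t_{ik}\tau_A\ge\frac{s|A|-4}{y_{ik}}\ge\frac{s_0|A|}{y_{ik}}.$$
So among the points with $c(j)=i$, the $\nu$-th smallest value of $\ell_{jk}$ is at least $\nu s_0/y_{ik}$. The function $\ell^3e^{-\ell}$ decreases for $\ell\ge3$. The corresponding summand in (20) is therefore at most $s_0e^{-s_0}y_{ik}^2/\nu^2$. Summing over $\nu$ and over ordered pairs $(i,k)$,
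$$
\operatorname{tr}J\le12\cdot4\cdot\frac{\pi^2}6\,s_0e^{-s_0}\le e^{10}\,te^{-t}.
$$
The eigenvalues of $J$ are nonnegative, so $\rho(J)\le\operatorname{tr}J$.

**Part 2.** Place $\nu$ points at each of $-1$ and $1$, and one point at $0$. Fix $t$ and let $\nu\to\infty$. We have $\mathrm{OPT}_1=\nu$ and $\mathrm{OPT}_2\le1/2$, so $\beta=(1+o(1))t\nu$.

By (17), $\mathcal E=O(1)$. After relabeling, the centers of any minimizer therefore satisfy $\mu_1=-1+o(1)$ and $\mu_2=1+o(1)$. The outer points then give weight $e^{-\Omega(\nu)}$ to the far center. If the middle point gives weight $\theta$ to $\mu_1$, then
$$
|\mu_1|=\frac\nu{\nu+\theta}+o(1/\nu),\qquad|\mu_2|=\frac\nu{\nu+1-\theta}+o(1/\nu).
$$
The two logits of the middle point differ by $\beta|\mu_1^2-\mu_2^2|/2\le t+o(1)$. Hence $\theta(1-\theta)\ge(\frac14-o(1))e^{-t}$. By (7),
$$\rho(J)\ge\beta\theta(1-\theta)\mu_1^2/R_1\ge\big(\tfrac14-o(1)\big)te^{-t},$$
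which exceeds $\frac15te^{-t}$ for large $\nu$.

**Part 3.** Moving $u_i$ onto $u_k$ raises $\mathcal E$ by $w_i\Delta_{ik}^2/2$. Thus
$$
\min(w_i,w_k)\,\Delta_{ik}^2\ge2\gamma',\qquad\text{so}\quad\Delta_{ik}^2\ge4\gamma'/n\quad\text{and}\quad w_k\ge\gamma'/2. \tag{21}
$$
Expanding the squares shows that
$$
2|g_{ji}|^2+2|g_{jk}|^2+(d_{ji}-d_{jk})^2=4-\langle x_j,u_i+u_k\rangle^2\ge\Delta_{ik}^2. \tag{22}
$$
We have $|d_{ji}-d_{jk}|\le2$ and $r_{ji}r_{jk}\le e^{-\beta|d_{ji}-d_{jk}|}$, so $\beta r_{ji}r_{jk}(d_{ji}-d_{jk})^2\le1$. Combining this with (7), (22) and (21),
$$
r_{ji}r_{jk}\le\frac{2w_i+2w_k+1}{\beta\Delta_{ik}^2}\le\frac{4w_iw_k+(w_i+w_k)/2}{2\beta\gamma'}.
$$
Since $\sum_kw_k\le n$ and $K\le n$, the sum over $i<k$ is at most $5/s$. By (19), $r_{j,c(j)}\ge1-10/s$, and $\tau_{jk}\ge1-20/s>0$ for $k\neq c(j)$.

Now fix $j$ and $k\ne i=c(j)$, and let $\delta=d_{jk}-d_{ji}$. Note that $\delta\le2\le n$. Apply (18) with $A=\{j\}$, bound both denominators by $n$, and use (22). This gives
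$$5n\delta\ge4n\delta+\delta^2\ge\tau_{jk}\Delta_{ik}^2\ge4\tau_{jk}\gamma'/n .$$
Hence $\beta\delta\ge(s-20)/5\ge t/8$ for $t\ge60$, which is the claimed margin $\gamma/(2n^2)$.

Every $k$ equals some $c(j)$, so $R_k\ge1/2$ and $\alpha\ge1/(2n)$. By (21), $G\le\max_kR_k/w_k\le2n/\gamma'\le3n/\gamma$. The second bound of Proposition 2 completes the proof. $\square$
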